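# A Production–Inventory System for which Discounted Control Is as Hard as Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a manager who does not know the demand density must estimate it in order to control an inventory. We construct one lost-sales system for which the answer is yes. It has 41 items, finitely many linear set-ups, a linear shortage cost and a single scalar demand.

Let $n$ be the number of observations and $H=1/(1-\alpha)$ the effective horizon, and assume that $H$ is at least of order $\log^2(nH)$. Take any uniformly bounded class of densities with polynomially decaying histogram bias. The minimax regret, measured uniformly over initial stocks, then equals the minimax risk of estimating the law of $H$ consecutive demands in total variation, up to logarithmic factors and an additive term $1/n$. For $\beta$-Hölder densities bounded away from zero, with $\beta\le 1$, the minimax regret is $\min\{1,\sqrt H\,n^{-\beta/(2\beta+1)}\}$ within a factor $O(\log n)$, even from one suitably chosen, known initial stock.

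In contrast, if the demands of all items have a bounded joint density, every system of this kind can be controlled with regret $O(n^{-1/2})$, without any smoothness.

**Keywords:** discounted optimality, density estimation, inventory systems, minimax regret, Markov decision processes

**AMS 2020 subject classifications:** 93E20, 62G07, 90B05, 90C40

## 1. Introduction

An inventory manager (IM) who faces demand with an unknown density can estimate that density and then act as if the estimate were correct. Minjárez-Sosa [13] justifies a procedure of this type for the lost-sales equation $I_{t+1}=(I_t+q_t-D_t)^+$, assuming that the density lies below a known envelope. He concludes that, for bounded costs, any $L_1$-consistent estimator will do. Convergence in total variation, possibly weighted, is also sufficient in far more general models [6, 10].

Our subject is the converse. Densities are expensive to estimate, and under an envelope alone there is no uniform rate at all [5]. Does the IM ever have to pay this price?

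Existing results suggest that the IM does not. Single-item models can be learned to accuracy $\epsilon$ from order $\epsilon^{-2}$ observations, with constants polynomial in the horizon [4, 12]. Sharp horizon dependence in some of these models is obtained in [16]. For general systems, parametric rates and limit theorems are available under Lipschitz or continuity hypotheses [2, 20]. Integer variables in static problems are studied in [3]. The exponential bounds of multistage stochastic programming [17] count scenarios in a tree, and do not bound from below the number of observations needed.

We consider multi-item systems with finite storage and finitely many linear set-ups, and prove the following.

1. There is a single system in which every policy that is nearly optimal from all initial stocks identifies the demand density. This holds for bounded densities, down to a resolution that improves almost exponentially with the horizon (Theorem 5.1).
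2. In this system, control and density estimation are equivalent up to logarithms and an additive $1/n$. This holds over every bounded class with polynomially decaying histogram bias, once $H\gtrsim\log^2(nH)$ (Theorem 5.2).
3. For such horizons, over Hölder classes of order at most one that are bounded away from zero, estimating the density and then optimizing is minimax optimal within one logarithm, jointly in $n$ and $H$ (Theorem 5.3).
4. If the envelope condition holds for the joint density of the demands of *all* items, density estimation is unnecessary. The empirical distribution gives the parametric rate for every discount factor, although the value function may be discontinuous (Theorem 5.4).

We know of no earlier reduction of density estimation to the control of a fixed inventory system. Our system is built for this purpose, and it relies on intermediate items whose stocks are not subject to noise.

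The idea is to store a statistical test in the digits of one stock level. The test has exponentially many entries, so the system has no time to look one up. Instead, the IM must prove what the entry is, and the demand supplies random challenges to the proof.

This device comes from complexity theory. The view of stochastic control as a game against nature appears in Papadimitriou [14]. Ivanov and de Rougemont [9] showed that a verifier with addition and one real constant can check membership in any Boolean language. Our halving step is Pietrzak's [15], and the difficulty caused by errors of small order is known in that setting [8]. We need a version with a fixed number of bounded registers, nearly linear running time, and soundness for tables written by the IM. We prove it in full.

Section 2 describes the model. Sections 3 and 4 collect the facts on dynamic programming and density estimation that we use. The main results are stated in Section 5 and proved in Section 6. Section 7 contains final remarks.

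## 2. The inventory model

The stocks of $d$ items take values in $\mathbb I:=[0,1]^d$ and satisfy

$$I_{t+1}=(I_t+q_t-D_t)^+,\qquad t=0,1,\dots,\tag{1}$$

with the positive part taken coordinatewise. Positive entries of the order $q_t\in\mathbb R^d$ are quantities bought or produced. Negative entries are quantities used as inputs.

The technology is a finite union $\mathbb Q=\bigcup_i\mathbb Q_i$ of polytopes, one for each set-up. It includes $\mathbb Q_0=\{0\}$, which we call *idling*. The admissible orders are

$$\mathbb Q(I):=\{q\in\mathbb Q: I+q\in\mathbb I\}.$$

The demand is $D_t=\Phi(\xi_t)$, where $\Phi:[0,1]^{d_0}\to[0,1]^d$ is a known injective affine map. The $\xi_t$ are observed and i.i.d., with unknown density $\rho$. For $B\ge1$, let $\mathcal D_B$ be the set of densities bounded by $B$. This is the envelope condition of [13], with a constant envelope.

The one-stage cost is

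$$\tilde c(I,q,D)=c(q)+\phi(I+q-D),\qquad \phi(x):=\mathbf h\cdot x^++\mathbf b\cdot(-x)^+.$$

Here $\mathbf h,\mathbf b\ge0$ and $c(q)=\min\{c_i(q):q\in\mathbb Q_i\}$, where $c_i$ is affine and nonnegative on $\mathbb Q_i$. Fixed set-up costs are therefore allowed. We scale costs so that $0\le\tilde c\le1$. A *system* consists of $\mathbb Q$, $\Phi$ and the costs. It does not include $\alpha$ or $\rho$.

Policies are Borel, and may be randomized and history dependent. For $\alpha\in(0,1)$ put $H:=1/(1-\alpha)$ and

$$V_\rho(\gamma,I):=(1-\alpha)E_I^\gamma\sum_{t\ge0}\alpha^t\tilde c(I_t,q_t,D_t),\qquad V^*_\rho(I):=\inf_\gamma V_\rho(\gamma,I).$$

The regret of $\gamma$ is

$$R_\rho(\gamma,I):=V_\rho(\gamma,I)-V_\rho^*(I),\qquad R_\rho(\gamma):=\sup_{I\in\mathbb I}R_\rho(\gamma,I).$$

A *procedure* $\hat\gamma$ chooses a policy, in a jointly Borel way, from $n$ past observations of $\xi$. The chosen policy may continue to learn during operation. For a class $\mathcal P$ of densities, define

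$$\mathcal R_n(\mathcal P):=\inf_{\hat\gamma}\sup_{\rho\in\mathcal P}E\,R_\rho(\hat\gamma),\qquad \mathcal R_n(\mathcal P,I):=\inf_{\hat\gamma}\sup_{\rho\in\mathcal P}E\,R_\rho(\hat\gamma,I).$$

The first quantity has the supremum over stocks inside the expectation, as in [13, Theorem 5.1]. This supremum is universally measurable, so the expectation is defined. The second quantity concerns one known initial stock, and is no larger than the first.

## 3. Dynamic programming equation under a given density

For a bounded lower semicontinuous function $U$ on $\mathbb I$, set

$$f_U(x):=(1-\alpha)\phi(x)+\alpha U(x^+),\qquad W_U(y):=E f_U(y-D),$$

$$TU(I):=\min_{q\in\mathbb Q(I)}\{(1-\alpha)c(q)+W_U(I+q)\}.\tag{2}$$

The admissible pairs form a compact set, the cost is lower semicontinuous, and (1) is continuous. The standard theory [1, Chapter 9] therefore applies, for any demand law. The operator $T$ is an $\alpha$-contraction in the supremum norm and $V^*$ is its fixed point. The minimum in $TV^*$ has a Borel selector, which is an optimal stationary policy.

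Let

$$\Delta_m(\rho,\rho'):=\tfrac12\|\rho^{\otimes m}-\rho'^{\otimes m}\|_1$$

be the total variation distance between the laws of $m$ consecutive observations. It is nondecreasing and subadditive in $m$. The next lemma is a form of the usual sufficiency argument.

**Lemma 3.1** *In every system, for all $\gamma$, $I$ and $m\ge1$,*

$$|V_\rho(\gamma,I)-V_{\rho'}(\gamma,I)|\le(1+H/m)\Delta_m(\rho,\rho').$$

*Hence the same bound holds for $\|V_\rho^*-V^*_{\rho'}\|_\infty$, and a policy $\gamma'$ that is optimal for $\rho'$ satisfies $R_\rho(\gamma')\le2(1+H/m)\Delta_m(\rho,\rho')$.*

**Proof.** The cost in period $t$ depends on $t+1$ demands. Its expectation therefore changes by at most $\Delta_{t+1}\le(1+(t+1)/m)\Delta_m$. Sum with weights $(1-\alpha)\alpha^t$. ∎

## 4. Density estimation

In this section $d_0=1$. Define

$$\mathcal E_{n,m}(\mathcal P):=\inf_{\hat\rho}\sup_{\rho\in\mathcal P}E\,\Delta_m(\hat\rho,\rho),$$

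where $\hat\rho$ is a density computed from $n$ observations. Thus $2\mathcal E_{n,1}$ is the usual minimax $L_1$ risk.

Let $\Pi_k\rho$ be obtained by averaging $\rho$ over the dyadic intervals of length $2^{-k}$. Given $m$ observations, let $\omega\in\{0,1\}^{mk}$ list the first $k$ binary digits of each, and let $P_\rho$ be the law of $\omega$. Then

$$\Delta_m(\Pi_k\rho,\Pi_k\rho')=\max_A\{P_\rho(A)-P_{\rho'}(A)\}.\tag{3}$$

The following inequality is known (see [11]). We include a short proof.

**Lemma 4.1** $\Delta_m\ge\frac15\min\{1,\sqrt m\,\Delta_1\}$.

**Proof.** Assume $\Delta_1>0$ and take an event whose probabilities satisfy $p-p'=\Delta_1$. Put $\mu=\min\{1,\sqrt m\Delta_1\}$ and $t=\mu/(m\Delta_1)\le m^{-1/2}$. The number of occurrences of the event has characteristic function $z(p)^m$ at $t$, where $z(p)=1+p(e^{it}-1)$.

We have $|z|^2\ge1-t^2/4$, so $|z|^{2m}\ge3/4$. Also

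$$\frac{d}{dp}\arg z=\frac{\sin t}{|z|^2}\in[0.8t,\,4t/3].$$

The angle between $z(p)^m$ and $z(p')^m$ thus lies in $[0.8\mu,4\mu/3]\subset[0,\pi/2]$. Therefore

$$2\Delta_m\ge|z(p)^m-z(p')^m|\ge\tfrac{\sqrt3}2\cdot\tfrac2\pi\cdot0.8\mu\ge\tfrac25\mu.\qquad∎$$

For $0\le\beta\le1$, let $\mathcal H_\beta$ be the set of densities with $\frac12\le\rho\le2$ and $|\rho(s)-\rho(s')|\le|s-s'|^\beta$ for $s\ne s'$. Put

$$\psi_n:=n^{-\beta/(2\beta+1)}.$$

Two binary strings are *complementary* if they differ in every position. A *half* is a set that contains exactly one string of each complementary pair. Part (b) below is a variant of Assouad's argument (see [18]).

**Lemma 4.2** *Let $J$ be the least power of two with $J\ge n^{1/(2\beta+1)}$.*

*(a) The histogram $\hat\rho$ with $J$ equal bins satisfies $E\Delta_m(\hat\rho,\rho)\le\sqrt{3m}\,\psi_n$ for all $\rho\in\mathcal H_\beta$ and $m\ge 1$.*

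*(b) Let $2^k=2J$, $\varepsilon=J^{-\beta}/1300$ and $1\le m\le\min\{n,\varepsilon^{-2}/4\}$. For every half $\hat A\subset\{0,1\}^{mk}$ computed from $n$ observations, possibly with randomization, there is $\rho\in\mathcal H_\beta$ such that*

$$\max_{A\text{ a half}}P_\rho(A)-E\,P_\rho(\hat A)\ge\sqrt m\,\varepsilon/10.$$

**Proof.** (a) The bias–variance decomposition gives $E\|\hat\rho-\rho\|_2^2\le J^{-2\beta}+J/n\le3\psi_n^2$. Since $\rho\ge\frac12$, the relative entropy of $\hat\rho$ with respect to $\rho$ is at most $2\|\hat\rho-\rho\|_2^2$. Pinsker's inequality gives $\Delta_m\le\sqrt m\|\hat\rho-\rho\|_2$.

(b) Split $[0,\frac12]$ into $J$ equal cells. For $\sigma\in\{\pm1\}^J$ and $s$ in cell $j$, put

$$\rho_\sigma(s)=1+\sigma_j\pi\varepsilon|\sin(2\pi Js)|,\qquad \rho_\sigma(1-s)=2-\rho_\sigma(s).$$

Then $|\rho_\sigma(s)-\rho_\sigma(s')|\le2\pi^2\varepsilon\min\{1,J|s-s'|\}$, so $\rho_\sigma\in\mathcal H_\beta$.

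The first $k$ digits of an observation specify a pair $j$ of mirror-image cells and a side. The pair is uniform, and given $j$ the left side has probability $\frac12+\sigma_j\varepsilon$. Complementing the digits exchanges the sides. Hence $\Delta_1(\Pi_k\rho_\sigma,\Pi_k\rho_{-\sigma})=2\varepsilon$, and Lemma 4.1 gives

$$\max_{A\text{ a half}}P_{\rho_\sigma}(A)=\tfrac12+\tfrac12\Delta_m(\Pi_k\rho_\sigma,\Pi_k\rho_{-\sigma})\ge\tfrac12+\sqrt m\,\varepsilon/5.\tag{4}$$

Now let $\sigma$ be uniform. The relative entropy between two densities that differ in one $\sigma_j$ is at most $4\pi^2\varepsilon^2/J$. For up to $2n$ observations, their total variation distance is therefore at most $2\pi\varepsilon\sqrt{n/J}<1/200$. It follows that the posterior mean $t$ of $\sigma_j$, given any function of these observations, satisfies $Et^2\le E|t|\le1/200$.

Consider the joint law of the $n$ observations and of a string $\omega$ formed from $m$ further ones. Compare it with the law under which $\omega$ is uniform and independent of the $n$ observations. Given the preceding information and its own pair, each new observation lies on the left with probability $\frac12+\varepsilon t$, for a posterior mean $t$ as above. It contributes at most $4\varepsilon^2Et^2$ to the relative entropy, so the total is at most $m\varepsilon^2/50$.

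Under the comparison law, the event $\omega\in\hat A$ has probability $\frac12$. By Pinsker's inequality its true probability is at most $\frac12+\sqrt m\varepsilon/10$. Together with (4), this proves the claim for some $\sigma$. ∎

## 5. Estimation and control

Fix a sufficiently large absolute constant $C_0$. Given $B$ and $H$, call $(m,k,\delta)$ *admissible* if $m,k$ are positive integers, $0<\delta\le1$, and

$$C_0(mk+L)L\le H,\qquad L:=\log(2mkB/\delta).\tag{5}$$

Our main result reverses Lemma 3.1.

**Theorem 5.1** *There is a system $\mathcal U$ with $d=41$, $d_0=1$ and rational data, whose only cost is a unit shortage cost on one item, with the following property. For every $\alpha$ and $B$, every admissible $(m,k,\delta)$, all $\rho,\rho'\in\mathcal D_B$ and every policy $\gamma$,*

$$\Delta_m(\Pi_k\rho,\Pi_k\rho')\le\delta+16\min\big\{R_\rho(\gamma)+R_{\rho'}(\gamma),\ \|V_\rho^*-V_{\rho'}^*\|_\infty\big\}.\tag{6}$$

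For example, take $m=1$. If one policy has regret at most $\epsilon$ under both densities, then $\|\Pi_k\rho-\Pi_k\rho'\|_1\le64\epsilon+2\delta$. For fixed $B$ and $\delta$, condition (5) allows $k$ of order $H/\log H$.

**Theorem 5.2** *Let $\beta>0$, and let $\mathcal P\subset\mathcal D_B$ satisfy $\|\rho-\Pi_k\rho\|_1\le B2^{-\beta k}$ for all $\rho\in\mathcal P$ and $k\ge1$. There is $C=C(B,\beta)$ such that, in the system $\mathcal U$, whenever $n\ge2$ and $H\ge C\log^2(nH)$,*

$$\mathcal E_{n,1}(\mathcal P)\le32\,\mathcal R_n(\mathcal P)+2/n\tag{7}$$

*and*

$$\tfrac14\mathcal R_n(\mathcal P)\le\mathcal E_{n,\lceil H\rceil}(\mathcal P)\le C\log^2(nH)\big(\mathcal R_n(\mathcal P)+1/n\big).\tag{8}$$

With suitable $B$ and $\beta$, the hypothesis covers every subset of a Hölder ball or of a ball of functions of bounded variation. By (7), every $L_1$ minimax lower bound for such a class is also a lower bound for inventory control.

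The next result shows that the difficulty does not come only from the supremum over initial stocks.

**Theorem 5.3** *There are absolute constants $c,C>0$ such that the following holds in $\mathcal U$ for $n\ge3$.*

*(a) Let $0\le\beta\le1$ and $H\ge C\log^2n$. There is an initial stock $I^\circ$, depending only on $n$, $\beta$ and $\alpha$, such that*

$$c\min\Big\{1,\frac{\sqrt H\,\psi_n}{\log n}\Big\}\le\mathcal R_n(\mathcal H_\beta,I^\circ)\le\mathcal R_n(\mathcal H_\beta)\le\min\{1,10\sqrt H\,\psi_n\}.$$

*The upper bound holds in every system with $d_0=1$, and is attained by the policy that is optimal for a histogram.*

*(b) If $H\ge C\log n\,\log\log n$, there is an initial stock $I^\circ$, depending only on $n$, such that $\mathcal R_n(\mathcal D_2,I^\circ)\ge c$.*

Thus, under an envelope alone, a small constant regret in $\mathcal U$ requires $\exp(\Omega(H/\log H))$ observations.

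In $\mathcal U$ most items have no external demand. The last result shows that some degeneracy of this kind is needed.

**Theorem 5.4** *Consider any system with $d_0=d$ and $D_t=\xi_t$. Let $\hat\gamma$ be an optimal stationary policy for the empirical distribution of $n$ observations. There is a constant $C$, depending only on the system, such that for all $\alpha$, $B$, $n$ and $\rho\in\mathcal D_B$,*

$$E\,R_\rho(\hat\gamma)\le CH^2\sqrt{\frac{H+\log B}{n}}.$$

For $B\ge2$, no density estimator is uniformly $L_1$-consistent on $\mathcal D_B$ [5, Chapter 4]. In the setting of Theorem 5.4, control is therefore strictly easier than density estimation.

## 6. Proofs

### 6.1 A routine that checks one entry of a table

We first describe a routine acting on a vector $X\in[0,1]^{16}$ of registers. At each step an input $\xi$ is drawn from $\rho\in\mathcal D_B$, independently of the past. The IM sees it and either stops forever or chooses new registers $X'$ and an output $o\in[0,1]$ such that

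$$(\xi,X,X',o)\in\mathsf P.$$

The set $\mathsf P$ will be a fixed finite union of rational polytopes.

The registers are $x,y,u,v,z,p,\theta,\eta$, five stored loop lengths $m,k,g,K,\ell$, two counters, and a line code. The operation $b\leftarrow\operatorname{pop}(p)$ chooses $b\in\{0,1\}$ with $2p-b\in[0,1]$ and replaces $p$ by $2p-b$. If $p$ is not a dyadic rational, this removes its leading binary digit and leaves no choice.

The routine is as follows. Initially $u\in\{0,1\}$, and we call this value the *mode*.

- **Line 0.** Either *exit* to line 6, or *continue* after replacing $x$ by any $x'\in[0,1]$ with $|x'-x|\le u$.
- **Line 1.** Repeat $m$ times:
  - set $p\leftarrow\xi$;
  - repeat $k$ times: $b\leftarrow\operatorname{pop}(p)$ and $z\leftarrow(z+b)/2$.
- **Line 2.** If $u=0$, let $b=0$. If $u=1$, let $b$ be the leading binary digit of $z$. If $b=1$, set $z\leftarrow1-z$. Choose any $y\in Y_b:=[2b\eta,(2b+1)\eta]$.
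- **Line 3.** Repeat $g$ times: $z\leftarrow z/2$.
- **Line 4.** Repeat $K$ times:
  - (a) $b\leftarrow\operatorname{pop}(z)$; choose any $w\in[0,1]$; set $(x,y,u,v)\leftarrow(w,y,2^bx,w)$ mod 1;
  - (b) in a separate step, set $p\leftarrow\xi$;
  - (c) repeat $\ell$ times: $b\leftarrow\operatorname{pop}(p)$ and $(x,y,u,v)\leftarrow(x+bu,\,y+bv,\,2u,\,2v)$ mod 1.
- **Line 5.** Require $x\equiv y$ mod 1, and set $\theta\leftarrow1$.
- **Line 6.** Output $\theta$ and stay on this line.

All other outputs are zero. We say that the IM *passes* if line 5 is completed.

Each step is described by finitely many rational polytopes, indexed by the bit $b$ and by the integers subtracted in reductions modulo 1. The values 0 and 1 represent the same residue.

A loop length $j$ is stored as $2^{-j}$ and is copied to a counter on entry to the loop. If the counter is at most $\frac12$, it is doubled and the body is executed. If it equals 1, the loop ends. Two counters suffice because loops are nested to depth two. The finitely many elementary instructions receive distinct rational line codes, and line 6 receives the largest code, 1.

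This defines $\mathsf P$. It does not depend on any parameter.

Given an admissible $(m,k,\delta)$, we start at line 0 with $z=\frac13$ and

$$N=mk,\quad \ell=\lceil2\log_2(10NB/\delta)\rceil,\quad g=4\ell,\quad K=N+g,\quad \eta=2^{-2^g}.$$

The initial values of $x$, $u$ and $\theta$ will be chosen later. The remaining working registers start at 0.

Put $M=(2^\ell)!$. We have $K\le5N\ell$ and $\ell\le2^{\ell/2}$. We also have $K\le3\cdot2^\ell$ and $\log_2M\le\ell2^\ell\le2^{2\ell-1}$. These bounds give

$$KB2^{-\ell}\le\delta,\qquad 3\eta<M^{-K}.\tag{9}$$

Every passing run spends the same number $\tau$ of steps on lines 0–5, and $\tau=O((N+\ell)\ell)=O((mk+L)L)$. We choose $C_0$ in (5) so that

$$3\tau\le H/4.\tag{10}$$

Let $\omega\in\{0,1\}^N$ be the string read in line 1. Call a set of strings *allowed* if the mode is 0, or if the mode is 1 and the set is a half.

**Lemma 6.1** *In each mode there is a Borel map $x\mapsto A(x)$ into the allowed sets with the following properties. Here $x$ is the value of that register after line 0.*

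*(a) Given any history through line 1 with $\omega\notin A(x)$, the IM passes with probability at most $\delta$.*

*(b) For every allowed set $A$ there is $x_A$ with $A(x_A)=A$ such that, if $x=x_A$ and $\omega\in A$, the IM can pass with probability one.*

**Proof.** Almost surely no input that is read is dyadic, and $z$ is never dyadic.

Let $b(\omega)$ be the bit in line 2. It is 0 in mode 0 and $\omega_N$ in mode 1. Define the *address*

$$j(\omega):=\sum_{i=1}^N(\omega_i\oplus b(\omega))2^{N-i},$$

where $\oplus$ is addition modulo 2. The $K$ bits popped from $z$ in line 4 are the binary digits of $2^gj(\omega)$, least significant first.

*One round.* We work in $\mathbb T=\mathbb R/\mathbb Z$. At the start of a round of line 4, let $\nu$ be the integer represented by those of the $K$ bits that have not yet been popped. Define the error

$$e:=y-2^\nu x.$$

Write $\nu=2\nu'+b$. Once $w$ has been chosen, put

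$$e_1:=w-2^{\nu'}2^bx,\qquad e_2:=y-2^{\nu'}w,$$

so that $e=e_2+2^{\nu'}e_1$.

Let $b_1,\dots,b_\ell$ be the leading digits of the input read in 4(b), and let $r=\sum_ib_i2^{i-1}$. Given the history up to the choice of $w$, each value of $r$ has probability at most $B2^{-\ell}$. The round replaces $(x,y)$ by $(w+r2^bx,\ y+rw)$. The new error is therefore

$$e'=e_2+re_1.\tag{11}$$

After the last round $\nu=0$, so line 5 requires the error to be zero.

If $e=0$, the choice $w\equiv2^{\nu'}2^bx$ gives $e_1=e_2=0$. Hence an initial error of zero lets the IM pass surely.

*Persistence of errors.* Let $G_i:=\{e\in\mathbb T:M^ie=0\}$, so that $G_0=\{0\}$. Suppose that two distinct values $r,r'\in\{0,\dots,2^\ell-1\}$ both give $e'\in G_{i-1}$. By (11), $(r-r')e_1\in G_{i-1}$. Since $r-r'$ divides $M$, we get $e_1\in G_i$. Then $e_2\in G_i$, and so $e\in G_i$.

Consequently, if $e\notin G_i$, at most one value of $r$ gives $e'\in G_{i-1}$. By a union bound over the rounds and (9), an initial error outside $G_K$ leads to passing with probability at most $\delta$.

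*Decoding.* Say that $x$ *supports* the bit $b$ at address $j$ if $y-2^{2^gj}x\in G_K$ for some $y\in Y_b$. It cannot support both bits. Indeed, a point of $Y_1$ and a point of $Y_0$ differ by a number in $[\eta,3\eta]$, and by (9) this interval does not meet $G_K$.

Let $t_j(x)=1$ if $x$ supports 1 at address $j$, and let $t_j(x)=0$ otherwise. Define

$$A(x):=\{\omega:t_{j(\omega)}(x)=b(\omega)\}.$$

If $\omega\notin A(x)$, then $x$ does not support $b(\omega)$ at $j(\omega)$. Every choice of $y$ in line 2 then gives an initial error outside $G_K$, which proves (a).

*Encoding.* In mode 0 the map $\omega\mapsto j(\omega)$ is injective. In mode 1 its fibres are the complementary pairs, and the two members of a pair have different bits $b(\omega)$. So in either mode, the sets $\{\omega:t_{j(\omega)}=b(\omega)\}$, with $t$ ranging over all binary tables, are exactly the allowed sets.

Given a table $t$ that represents $A$, put

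$$x_A:=\sum_{j=0}^{2^N-1}2t_j\eta^{j+1}.$$

The fractional part of $2^{2^gj}x_A=\eta^{-j}x_A$ equals $2t_j\eta$ plus a nonnegative term of size at most $2\eta^2/(1-\eta)\le\eta$. It therefore lies in $Y_{t_j}$. It follows that $t_j(x_A)=t_j$, so $A(x_A)=A$. When $\omega\in A$, the IM can choose $y$ with initial error zero. This proves (b). ∎

### 6.2 Construction of the system $\mathcal U$

The items are a product (item 1), two gauges (items 2 and 3), two banks of 16 items each, numbered 0 and 1, and six tokens, numbered $0,\dots,5$. Thus $d=41$.

Items 1, 2 and 3 face the same demand

$$D_t^1=(2+\xi_t)/4\in[\tfrac12,\tfrac34].$$

The other items face no demand. The only cost is $(D^1-I^1-q^1)^+$.

Besides idling, there are six kinds of orders. An order of kind $i$ consumes one unit of token $i$ and produces one unit of token $i+1$ mod 6. For $a\in\{0,1\}$, its other nonzero entries are as follows.

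- **Execute** (kind $3a$). Choose $(\xi,X,X',o)\in\mathsf P$ and put $s=(2+\xi)/4$. Remove $X$ from bank $a$ and add $X'$ to bank $1-a$. Set $q^1=o/2$, $q^2=s-1$ and $q^3=s$.
- **Check** (kind $3a+1$). Add one unit to every item of bank $a$.
- **Reset** (kind $3a+2$). Remove one unit from every item of bank $a$, and set $q^2=q^3=1$.

This technology is a finite union of rational polytopes.

For an initial register vector $X$, let $I(X)$ be the stock with $X$ in bank 0, one unit of token 0, both gauges at $\frac12$, and nothing else. Since $q_t^1\le\frac12\le D_t^1$, the product is sold immediately. Hence

$$V_\rho(\gamma,I(X))=E_\rho D^1-S_\rho(\gamma),\qquad S_\rho(\gamma):=(1-\alpha)E\sum_t\alpha^tq_t^1.\tag{12}$$

We call $S_\rho(\gamma)$ the *sales*. Put

$$\kappa:=\frac1{2(1+\alpha+\alpha^2)}\ge\frac16,\qquad \lambda:=\kappa\alpha^{3\tau}.$$

By (10) and Bernoulli's inequality, $\lambda\ge\frac18$.

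**Lemma 6.2** *Start from $I(X)$, with $\rho\in\mathcal D_B$.*

*(a) If the IM idles or exits in period 0, the sales are at most $\kappa\alpha^3\theta$. This value is attainable by exiting.*

*(b) If the IM continues with the value $x$, the conditional sales are at most $\lambda(P_\rho(A(x))+\delta)$.*

*(c) After continuing with $x=x_A$, sales of at least $\lambda P_\rho(A)$ are attainable.*

**Proof.** Call a stock *ready* if, for some $a$, the only token present is one unit of token $3a$, bank $1-a$ and the product are empty, and both gauges equal $1-D$ for some $D\in[\frac12,\frac34]$. The stock $I(X)$ is ready.

If the IM idles at a ready stock, demand empties both gauges. An execute order needs at least $\frac14$ of item 2, so no nonzero order is ever admissible again.

Suppose instead that the IM executes. Nonnegativity of item 2 forces $s\ge D$, and the capacity of item 3 forces $s\le D$. So the input used is the one recorded in the gauges.

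The vector removed from bank $a$ is at most the content of that bank. If the two differ, the check order would exceed capacity, and no further nonzero order is possible. Such a false step gains nothing. Only the largest line code gives an output, so a false step gives one only if the true line is 6, and that output is at most the true $\theta$.

After a true step, demand empties both gauges within two periods. The only nonzero orders available are then the check followed by the reset. Idling before either of them merely causes delay.

After the reset and that period's demand, the stock is ready again, with the banks exchanged and the gauges recording this demand. The reset is ordered before this demand occurs. So the new input has density $\rho$ conditionally on the past, whatever delays were chosen. The input of the first step is not used by line 0.

Thus every policy produces a run of the routine in which step $i=0,1,\dots$ occurs no earlier than period $3i$. Conversely, every strategy for the routine can be carried out with step $i$ in period $3i$.

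If line 6 is first executed at step $i$, with current register value $\theta$, the sales along that run are at most

$$(1-\alpha)\sum_{t\ge0}\alpha^{3(i+t)}\theta/2=\kappa\alpha^{3i}\theta.$$

Equality holds if all steps are true and there is no delay. An exit has $i=1$, which proves (a). A pass has $i=\tau$ and $\theta=1$, so (b) and (c) follow from Lemma 6.1. If the IM stops before $\omega$ is complete, we complete it with independent inputs for the purpose of this calculation. ∎

### 6.3 Proof of Theorem 5.1

By (3), choose $A$ such that $a:=P_\rho(A)$ and $a':=P_{\rho'}(A)$ satisfy

$$a-a'=\Delta:=\Delta_m(\Pi_k\rho,\Pi_k\rho').$$

We may assume $\Delta>\delta$. Start in mode 0 with $x=x_A$, so that the IM cannot change $x$. Choose $\theta$ such that

$$\kappa\alpha^3\theta=s_0:=\lambda(a+a'+\delta)/2.$$

Since $s_0\le\lambda\le\kappa\alpha^3$, we have $\theta\in[0,1]$.

Let $\pi_0$ be the probability that $\gamma$ continues in period 0. It does not depend on the density.

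Under $\rho$, the optimal sales are at least $\lambda a$, whereas not continuing gives at most $s_0$. Under $\rho'$, the optimal sales are at least $s_0$, whereas continuing gives at most $\lambda(a'+\delta)$. By (12),

$$R_\rho(\gamma)+R_{\rho'}(\gamma)\ge(1-\pi_0)\frac{\lambda(\Delta-\delta)}2+\pi_0\frac{\lambda(\Delta-\delta)}2\ge\frac{\Delta-\delta}{16}.$$

For the value functions, take $\theta=0$ instead. The optimal sales under $\rho$ and $\rho'$ then differ by at least $\lambda(\Delta-\delta)$. At the stock $I=0$ there is no token, so the sales are zero under both densities.

Hence $V_\rho^*-V_{\rho'}^*$ takes two values that are at least $\lambda(\Delta-\delta)$ apart. Its supremum norm is therefore at least $(\Delta-\delta)/16$. ∎

### 6.4 Proof of Theorem 5.2

Given an estimator $\hat\rho$, use a policy that is optimal for it. Since $L_1$ is separable, we may assume at arbitrarily small loss that $\hat\rho$ takes countably many values, so this is a procedure. Lemma 3.1 with $m=\lceil H\rceil$ gives the first inequality in (8).

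For the converse, put $\delta=1/n$ and $k=\lceil\beta^{-1}\log_2(BnH)\rceil$. For $m\le H$, both $k$ and $L$ are $O(\log(nH))$, with constants depending on $B$ and $\beta$. Moreover,

$$\Delta_m(\rho,\Pi_k\rho)\le\frac1{2n},\qquad\rho\in\mathcal P.\tag{13}$$

For a sufficiently large $C_1=C_1(B,\beta)$, the triple $(m,k,\delta)$ is therefore admissible whenever

$$1\le m\le m_0:=\lfloor H/(C_1\log^2(nH))\rfloor.$$

The hypothesis on $H$ ensures $m_0\ge1$.

Let $\hat\gamma$ be any procedure, let $\epsilon>0$, and let $\mathcal P_0$ be a countable $L_1$-dense subset of $\mathcal P$. Define $\hat\rho$ as the first element of $\mathcal P_0$ satisfying

$$R_{\hat\rho}(\hat\gamma)\le\inf_{\mu\in\mathcal P_0}R_\mu(\hat\gamma)+\epsilon.$$

By Lemma 3.1, the map $\mu\mapsto R_\mu(\gamma)$ is $L_1$-continuous. So $R_{\hat\rho}(\hat\gamma)\le R_\rho(\hat\gamma)+\epsilon$ for every $\rho\in\mathcal P$. Now (6) and (13) give

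$$\Delta_m(\hat\rho,\rho)\le32R_\rho(\hat\gamma)+16\epsilon+2/n.$$

Therefore $\mathcal E_{n,m}\le32\mathcal R_n+2/n$ for all $m\le m_0$.

The case $m=1$ is (7). The case $m=m_0$, together with $\Delta_{\lceil H\rceil}\le\lceil\lceil H\rceil/m_0\rceil\Delta_{m_0}$, gives the second inequality in (8). ∎

### 6.5 Proof of Theorem 5.3

By Lemmas 3.1 and 4.2(a), the histogram policy has expected regret at most $4\sqrt{3\lceil H\rceil}\,\psi_n\le10\sqrt H\psi_n$. Regret never exceeds 1. This proves the upper bound.

For the lower bounds, take $k$, $\varepsilon$ and $m$ as in Lemma 4.2(b), with $B=2$ and $\delta=\varepsilon/20$. Suppose that $(m,k,\delta)$ is admissible. Let $I^\circ$ be the initial stock for mode 1 with $x=\theta=0$. In this mode the IM writes the table in period 0.

Given a procedure $\hat\gamma$, let $\hat A=A(x)$ if it continues with the value $x$. Otherwise let $\hat A$ be any fixed half. This half depends only on the $n$ observations and on the randomization.

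By Lemma 6.2, the expected sales of the procedure are at most $\lambda(EP_\rho(\hat A)+\delta)$. The optimal sales are at least $\lambda\max_AP_\rho(A)$, where the maximum is over halves. By Lemma 4.2(b), some $\rho\in\mathcal H_\beta$ satisfies

$$E\,R_\rho(\hat\gamma,I^\circ)\ge\lambda\Big(\frac{\sqrt m\,\varepsilon}{10}-\frac\varepsilon{20}\Big)\ge\frac{\sqrt m\,\varepsilon}{160}.\tag{14}$$

(a) We have $k\le2+\log_2n$ and $\varepsilon\ge\psi_n/2600$. For $m\le n$ it follows that $L=O(\log n)$. So, for a large absolute constant $C$, the choice

$$m=\big\lfloor\min\{n,\ \varepsilon^{-2}/4,\ H/(C\log^2n)\}\big\rfloor\ge1$$

is admissible. Since $\sqrt n\,\psi_n\ge1$, inequality (14) gives the stated bound.

(b) Take $\beta=0$ and $m=1$. Then $\varepsilon$ and $\delta$ are constants, $k=O(\log n)$ and $L=O(\log\log n)$. Condition (5) holds by the hypothesis on $H$. Since $\mathcal H_0\subset\mathcal D_2$, inequality (14) proves the claim. ∎

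### 6.6 Proof of Theorem 5.4

Constants in this proof depend only on the system. Let $F_i$ be the polytope of stocks $I\in\mathbb I$ for which $\mathbb Q_i\cap(\mathbb I-I)$ is nonempty.

Hoffman's theorem [7] states that, for a fixed matrix $G$, two nonempty sets $\{q:Gq\le a\}$ and $\{q:Gq\le a'\}$ are within Hausdorff distance $C|a-a'|$. Consequently, if $W_U$ is $\Lambda$-Lipschitz, then

$$I\mapsto\min_{q\in\mathbb Q_i\cap(\mathbb I-I)}\{(1-\alpha)c_i(q)+W_U(I+q)\}$$

is $C(1+\Lambda)$-Lipschitz on $F_i$. If $I$ and $I'$ belong to exactly the same sets $F_i$, it follows from (2) that

$$|TU(I)-TU(I')|\le C(1+\Lambda)|I-I'|.\tag{15}$$

Each set $\{x\in[-1,1]^d:x^+\in F_i\}$ is a finite union of polytopes. Let $Z$ be the union of the finitely many hyperplanes used to describe them. The bound on the density gives

$$P\big(\operatorname{dist}(y-D,Z)\le s\big)\le CBs,\qquad y\in\mathbb I,\ s>0.\tag{16}$$

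*Regularity of value iteration.* Put $U_t=T^t0$ and $f_t=f_{U_t}$. These functions take values in $[0,1]$. We claim that, for $x,x'\in[-1,1]^d$ with $|x-x'|\le s$,

$$|f_t(x)-f_t(x')|\le\Lambda_ts+1\{\operatorname{dist}(x,Z)\le s\},\qquad \Lambda_t\le BC_2^{\,t+1}.\tag{17}$$

This is clear for $t=0$. If it holds for $t$, then (16) shows that $W_{U_t}$ is $(\Lambda_t+CB)$-Lipschitz. When $\operatorname{dist}(x,Z)>s$, the stocks $x^+$ and $x'^+$ belong to the same sets $F_i$. So (15) gives the claim for $t+1$, with $\Lambda_{t+1}\le C(1+\Lambda_t+B)$. We take $C_2$ large enough for this recursion, and larger than the constant in (16).

*Bracketing.* Let $\mathcal F=\{D\mapsto f_{V^*}(y-D):y\in\mathbb I\}$, where $V^*=V^*_\rho$. For $0<\epsilon\le1$, put

$$t=\lceil H\log(6/\epsilon)\rceil,\qquad s=\epsilon^2/(36BC_2^{\,t+1}).$$

We have $\|V^*-U_t\|_\infty\le\alpha^t$. Hence, for $|y-y_0|\le s$,

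$$|f_{V^*}(y-D)-f_t(y_0-D)|\le\alpha^t+\Lambda_ts+1\{\operatorname{dist}(y_0-D,Z)\le s\}.$$

By (16) and (17), the right side has $L_2(\rho)$ norm at most $\epsilon/2$. Letting $y_0$ range over an $s$-net of $\mathbb I$, we cover $\mathcal F$ by brackets of width at most $\epsilon$. Their number satisfies

$$\log N_{[\,]}(\epsilon)\le C\big(H\log(6/\epsilon)+\log B\big).$$

For a class of functions bounded by 1, the expected uniform deviation between empirical and true means is at most an absolute constant times $n^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$ [19, Theorem 2.14.2]. Denote empirical quantities by hats, and put $e_n:=\|\hat W_{V^*}-W_{V^*}\|_\infty$. Then

$$E\,e_n\le C\sqrt{(H+\log B)/n}.\tag{18}$$

*Regret.* By contraction, $\|\hat V^*-V^*\|_\infty\le He_n$. Hence

$$\|\hat W_{\hat V^*}-W_{V^*}\|_\infty\le\alpha He_n+e_n=He_n.$$

At every stock, the order chosen by $\hat\gamma$ therefore attains the minimum in $TV^*$ within $2He_n$. Summing these discounted discrepancies gives $R_\rho(\hat\gamma)\le2H^2e_n$, and (18) completes the proof. A jointly Borel choice of $\hat\gamma$ exists by the facts in Section 3, applied with the sample included in the state. ∎

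## 7. Concluding remarks

We have shown that the estimation and control approach of [13] cannot be substantially improved for production–inventory systems as a class. In the system $\mathcal U$, under the hypotheses of Theorem 5.2, any method that finds good policies also estimates the density. On the other hand, a bound on the joint density of all demands makes density estimation unnecessary. The bound $B$ enters Theorem 5.4 only through its logarithm, so even very little independent noise on every item is enough.

The construction also bears on the average cost criterion, which [13] proposes for further study. Under that criterion the duration of the routine is irrelevant. The proof of Theorem 5.1 applies without condition (5), with $\kappa\alpha^3$ and $\lambda$ both replaced by $\frac16$. For distinct bounded densities, $\Delta_m(\Pi_k\rho,\Pi_k\rho')\to1$ as $m\to\infty$ once $k$ is large. So, in $\mathcal U$, the average-cost regrets of any policy under two distinct bounded densities, each maximized over initial stocks, add up to at least $\frac1{12}$. An average-cost counterpart of Lemma 3.1 therefore needs further assumptions, such as recurrence.

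We have not determined whether the logarithmic factors in Theorems 5.2 and 5.3 are necessary, nor the smallest number of items for which Theorem 5.1 holds.
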